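# Test–Retest Data Determine Optimal Prediction and Discovery for Generic Phenotypes, Without a Noise Model

Claude

*Autonomous unpublished manuscript*

**Contents:** I Introduction · II Related Work · III Results · IV Discussion · V Appendix · A Bibliography

## I Introduction

A reference data set is processed once and then used to study phenotypes that nobody had in mind at the time. Its pipeline must therefore be chosen without labels. Wang et al. [1] proposed to scan subjects twice and keep the pipeline with the largest discriminability $D$, the chance that a scan lies closer to its own retest than to a stranger's scan. They bounded the Bayes error by a function of $D$ under additive noise. They also observed that maximizing $D$ nearly minimized the error of nearest-neighbor prediction.

The underlying question is how well later studies will do if a given pipeline is chosen. A bound on Bayes error leaves this open for three reasons. Thresholding and rank conversion do not produce additive noise. A smaller upper bound need not mean a smaller error. Finally, Bayes error presumes unlimited labels, whereas a study has $n$ subjects and often asks only whether an association exists.

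We answer the question for a *generic* phenotype, whose small effects, of size $\theta$, are drawn at random over $M$ latent subject types. The noise and the pipeline are arbitrary. Let $\rho_1\ge\rho_2\ge\cdots$ be the nonlinear canonical correlations between test and retest, and put $\tau=n\theta^2/M$.

1. **Prediction.** The best average out-of-sample $R^2$ of any learning algorithm is
$$\big(1+O(\theta^2)\big)\,\frac{\theta^2}{M}\sum_j\frac{\tau\rho_j^2}{1+\tau\rho_j}.$$
2. **Discovery.** As $\theta\to0$, the best power of any association test equals, up to $o(1)$, the power for distinguishing $N(0,I)$ from $N(0,I+\tau\,\mathrm{diag}(\rho))$. The number of subjects needed is of order $M\theta^{-2}(\sum_j\rho_j^2)^{-1/2}$.

Both statements are uniform over all $n$, all $M$ and all pipelines. They include the case $n\ll M$, in which most types are never seen. Two unlabeled scans per subject thus fix, in the population, the entire learning curve and the entire power curve.

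We then locate discriminability within this theory. It gives a sharp lower bound on $\sum_j\rho_j^2$, and hence guarantees on error and sample size that need no noise model. It determines the small-sample efficiency of a rank-weighted neighbor rule. Its unrestricted maximizer loses no information about any phenotype.

## II Related Work

- **Discriminability** was introduced in [1] and developed in [2, 3]. The guarantees there concern Bayes error and rest on assumptions about the noise. Empirical and parametric studies relate reliability and scan time to prediction [4, 5], and report that fingerprinting and prediction can come apart [6].

- **Le Cam deficiency** compares representations by their worst case over tasks [7, 8]. It concerns optimal risks when the task is known, and does not give the cost of learning the task.

- **The positive-pair operator** of contrastive learning is our test–retest operator [9, 10]. Its eigenfunctions give optimal linear approximations and upper bounds on downstream error [10, 11]. Near-minimizers of contrastive losses are nearly sufficient [12], and optimal ranking scores follow the likelihood ratio [13]. Theorem 5(b) uses the same ideas. Theorems 1 and 2 differ in giving matching limits for all procedures at every sample size.

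- **Information matrices of channels** appear in Acharya, Canonne and Tyagi [14]. They prove lower bounds for learning and testing, up to constants, from the nuclear and Frobenius norms of essentially our operator. Hu et al. [15] sum the capacity of a noisy system over a basis of tasks, which corresponds to $n=\infty$ here. These are the closest results we know. We obtain the full curves with sharp constants for every channel.

- **Gaussian models** are where the shape of our formulas is familiar, from learning curves [16] and signal detection [17]. Our predictor is a credibility estimator [18]. The converses adapt three known ideas: weighted Bayesian Cramér–Rao bounds [19], integrating estimation error to obtain information [20], and Lindeberg replacement [21]. The work lies in making them uniform over channels.

## III Results

### III.A Theory

#### III.A.1 The reliability spectrum of a pipeline

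A subject has a latent type $v$, uniform on $\{1,\dots,M\}$. Measurement and processing turn $v$ into a scan $x$ in a standard Borel space. The conditional law of $x$ given $v$ is arbitrary, and we call it the *pipeline*. Let $\mu$ be the law of $x$. A retest $x'$ is a conditionally independent scan of the same type.

The pair $(x,x')$ has a density $L$ with respect to $\mu\otimes\mu$, and

$$T(x,x'):=L(x,x')-1=\sum_j\rho_j\,e_j(x)e_j(x'),\qquad 1\ge\rho_1\ge\rho_2\ge\cdots>0. \tag{1}$$

The sum is finite, and the $e_j$ are centered and orthonormal in $L^2(\mu)$. Thus $\rho_j$ is the intraclass correlation of the feature $e_j$. We call $\rho$ the *reliability spectrum* and define

$$\chi^2=\sum_j\rho_j^2,\qquad Q(\tau)=\sum_j\frac{\tau\rho_j^2}{1+\tau\rho_j}.$$

None of these quantities involves a label.

#### III.A.2 Generic phenotypes

A pipeline's test–retest law is unchanged when the types are relabeled. If $v=(v_1,v_2)$ consists of two fair bits, the pipelines reporting $v_1$ and $v_2$ have the same test–retest law, and each is useless for the other bit. So no reliability score can order pipelines for each phenotype separately. We instead draw the phenotype from a law that treats all types alike.

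Let $h_1,\dots,h_M$ be independent, with density proportional to $(1-16t^2)^{b-1}$ on $(-\frac14,\frac14)$, where $b\ge1$. Their variance is $\theta^2=1/(16(2b+1))$. This is a bounded version of Gaussian random effects. Given $h$, subjects are independent, $(v,x)$ has the law above, and the label $y\in\{-1,1\}$ satisfies

$$\mathbb E(y\mid v,x,h)=h_v-\frac1M\sum_{v'}h_{v'}.$$

A study observes $(x_i,y_i)$ for $n$ subjects. Throughout,

$$\sigma^2=\frac{\theta^2}{M},\qquad \tau=n\sigma^2,\qquad \lambda_j=\tau\rho_j,\qquad \omega_j=\frac{\lambda_j}{1+\lambda_j},\qquad K(x,z)=\sum_j\omega_je_j(x)e_j(z).$$

The kernel $K$ depends only on $\tau$ and the test–retest law.

#### III.A.3 The spectrum determines the optimal learning curve

The $R^2$ of a learning rule $\hat y$ on the phenotype $h$ is $1-\mathbb E[(y-\hat y(x))^2\mid h]$. The expectation is over the training set and a new subject. Let $\Gamma_n$ be the largest average of this quantity over $h$ that any rule achieves. Rules may use full knowledge of the pipeline and of the law of $h$.

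**Theorem 1.** *There is an absolute constant $C$ such that, for every pipeline and all $M,n,b$,*

$$\sigma^2Q(\tau)\le\Gamma_n\le(1+C\theta^2)\,\sigma^2Q(\tau).$$

*The rule $\hat y(x)=n^{-1}\sum_iy_iK(x,x_i)$ achieves the lower bound. If $\chi>0$ and $\varepsilon>0$, its $R^2$ is at least $(1-\varepsilon)\sigma^2Q(\tau)$ for all phenotypes outside a set of probability at most $8/(\varepsilon^2\chi^2)$.*

The error is multiplicative, so the formula remains accurate however little can be learned.

The lower bound on $\Gamma_n$ uses only second moments of the phenotype. It therefore holds for every relabeling-invariant law on balanced phenotypes with the same mean squared effect, including a random relabeling of one fixed phenotype. By the upper bound, our law is least favorable in this class, up to the factor $1+C\theta^2$.

#### III.A.4 The spectrum determines the optimal power for discovery

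Let $P_0$ be the law of the study data when the labels are fair signs independent of the scans. Let $P_1$ be their law under a generic phenotype, averaged over $h$. Fix a level $\alpha\in(0,1)$, and let $\Pi_n$ be the largest power of any level-$\alpha$ test of $P_0$ against $P_1$. Let $\Pi^G(\lambda)$ be the corresponding power for one observation from $N(0,I)$ against $N(0,I+\mathrm{diag}(\lambda))$.

**Theorem 2.** *As $\theta\to0$,*

$$\sup_{M,\ n,\ \text{pipelines}}\big|\Pi_n-\Pi^G(\tau\rho)\big|\longrightarrow0.$$

*On any bounded range of $\tau\chi$, the size-$\alpha$ test that rejects for large $\sum_{i<l}y_iy_lK(x_i,x_l)$ has power $\Pi_n-o(1)$, uniformly.*

**Corollary 3.** *Fix $\beta\in(\alpha,1)$. For a pipeline with $\chi>0$, let $n^*$ be the least $n$ with $\Pi_n\ge\beta$. There are positive $c_1,c_2,\theta_0$, depending only on $\alpha$ and $\beta$, such that for $\theta\le\theta_0$,*

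$$c_1\frac{M}{\theta^2\chi}\le n^*\le c_2\frac{M}{\theta^2\chi}.$$

*Along any sequence with $\theta\to0$ and $\rho_1/\chi\to0$,*

$$n^*\sim\sqrt2\,(z_{1-\alpha}+z_\beta)\,\frac{M}{\theta^2\chi},$$

*where $z_p$ is the standard normal $p$-quantile.*

The unknown $M$ and $\theta$ cancel when two pipelines are compared. If no single feature dominates either spectrum, then $n_1^*/n_2^*\sim\chi_2/\chi_1$. Among any finite list of such pipelines, the one with the largest $\chi$ is asymptotically optimal for discovery.

#### III.A.5 Discriminability bounds performance without a noise model

Let $\delta$ be a dissimilarity, meaning any measurable real function of two scans. To break ties, give each scan an independent uniform tag in $[0,1]$, which pipelines pass along and $\delta$ ignores. The normalized rank of $z$ as seen from $x$ is

$$r(x,z)=\mu\{\delta(x,\cdot)<\delta(x,z)\}+\mathrm{tag}(z)\,\mu\{\delta(x,\cdot)=\delta(x,z)\}.$$

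For each $x$, the rank $r(x,\cdot)$ is uniform under $\mu$. Discriminability is $D=1-\mathbb E\,r(x,x')$. This is the definition of [1] with ties counted as one half. Put

$$H(D)=\begin{cases}0,&D\le\frac12,\\[2pt] 12\,(D-\frac12)^2,&\frac12\le D\le\frac23,\\[2pt] \dfrac{4}{9(1-D)}-1,&\frac23\le D<1.\end{cases}$$

**Theorem 4.** *For every pipeline and dissimilarity, $\chi^2\ge H(D)$. This is sharp: $(D,\chi^2)$ can approach every point on the graph of $H$ over $[\frac12,1)$. Moreover, if $\ell(h)$ is the Bayes classification error,*

$$\mathbb E\,\ell(h)\le\frac12-\sigma\sqrt{\frac{H(D)}{12}},\qquad \Gamma_n\ge\frac{\sigma^2\tau}{1+\tau}H(D),\qquad n^*\le\frac{c_2M}{\theta^2\sqrt{H(D)}},$$

*where the last bound requires $D>\frac12$ and $\theta\le\theta_0$.*

Near $D=1$, the guaranteed sample size scales as $\sqrt{1-D}$. Small differences between highly discriminable pipelines can therefore matter.

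#### III.A.6 Maximizing discriminability optimizes neighbor rules

**Theorem 5.** *(a) For every pipeline and dissimilarity, the rule $\hat y(x)=c\sum_iy_i\big(\frac12-r(x,x_i)\big)$ with the best constant $c$ has average $R^2$ equal to*

$$\frac{12\,\sigma^2\tau\,(D-\frac12)^2}{1+\tau t}\qquad\text{for some }t\in[0,\rho_1].$$

*The statistic $U=\sum_{i<l}y_iy_l\big(\frac12-r(x_i,x_l)\big)$ is centered under $P_0$ and, for $n\ge2$, satisfies*

$$\mathbb E_1U\big/\sqrt{\mathrm{Var}_0\,U}=\sqrt{6n(n-1)}\;\sigma^2\,(D-\tfrac12).$$

*(b) Fix a raw measurement $w$. The maximum of $D$ over all processing maps $x=g(w)$ and all dissimilarities is attained. For every maximizer, $x$ is sufficient for $v$. Furthermore, some rule $\hat y(x)=\sum_iy_i\varphi_x(r(x,x_i))$ with nonincreasing weight functions $\varphi_x$ has average $R^2$ at least*

$$\frac{\Gamma_n^{\rm raw}}{(1+C\theta^2)(1+\tau\rho_1)},$$

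*where $\Gamma_n^{\rm raw}$ is the optimum over all rules that use the raw data.*

Part (a) offers an explanation of the nearest-neighbor experiment in [1]. When labels are scarce ($\tau\rho_1\ll1$), the accuracy of this rule is an increasing function of $D\ge\frac12$ alone, to leading order. Part (b) says that in the same regime, for small effects, weighted neighbors under the most discriminable dissimilarity match every other method.

### III.B Consequences for Pipeline Selection

#### III.B.1 Discovery and large-sample prediction can disagree

The curve $Q$ starts with slope $\sum_j\rho_j^2$ and ends at $\sum_j\rho_j$. These two sums can order pipelines differently.

Let $M$ be even, and let pipeline A report which half of the types contains $v$. Its spectrum is a single $1$, and $D=\frac34$ under the discrete metric. Let pipeline B report $v$ with probability $p=M^{-2/3}$, and a blank otherwise. Its spectrum is $p$, repeated $M-1$ times. Its test–retest law is within $p^2$ of $\mu\otimes\mu$ in total variation, so $D\le\frac12+p^2$ for every dissimilarity.

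As $M\to\infty$, pipeline B has $\sum\rho_j^2\to0$ and $\sum\rho_j\to\infty$. So A is more discriminable and needs a vanishing fraction of B's subjects to detect an association. With unlimited labels, however, B has the larger $R^2$ by an unbounded factor. No single score orders pipelines at all sample sizes.

#### III.B.2 General populations

Suppose $v$ has any law on a standard Borel space. Append an independent uniform coordinate, and choose nested partitions into $M$ equiprobable cells that generate the $\sigma$-field up to null sets. The theorems apply to phenotypes that are constant on cells.

Let $\mathcal Af=\mathbb E[f(v)\mid x]$ for centered $f$, and let $E_M$ be conditional expectation given the cell. The operator in (1) is then $\mathcal AE_M\mathcal A^*$, which increases strongly to the true test–retest operator $\mathcal A\mathcal A^*$. If the latter is Hilbert–Schmidt, the min–max principle and monotone convergence show that $Q$ and $\chi$ converge to its values. Comparisons between pipelines are therefore independent of the partition in the limit.

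## IV Discussion

**Summary.** For generic phenotypes with small effects, the test–retest spectrum determines the best achievable prediction and the best achievable power, whatever the noise. Discovery depends on its $\ell_2$ norm, and prediction with unlimited labels on its $\ell_1$ norm. Discriminability bounds the former sharply and measures the efficiency of a rank-weighted neighbor rule.

**Next Steps.** The results concern generic phenotypes. A particular phenotype can favor a less reliable pipeline, and a stable artifact counts as part of the type. The results also use the population test–retest law. Discriminability is easy to estimate [1], but we have not determined how large a pilot study must be to estimate $Q$ or $\chi$. The exact curves for large effects also remain open.

## V Appendix

### Proofs

Constants $C$ are absolute unless subscripted. We identify a kernel with its operator on $L^2(\mu)$ and use the Hilbert–Schmidt norm and inner product for kernels.

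Let $a(x)\in\mathbb R^M$ have entries $\mathbb P(v\mid x)-1/M$, and let $G=\mathbb E\,a(x)a(x)^\top$. Then $|a|\le1$, and Bayes' rule gives $L(x,x')=1+M\,a(x)\cdot a(x')$. Let $u_j$ be orthonormal eigenvectors of $MG$ with positive eigenvalues $\rho_j$, and set $e_j=\sqrt{M/\rho_j}\;u_j\cdot a$. This gives (1), with $\rho_j=\mathbb E\,e_j(x)e_j(x')\le1$. Almost surely,

$$a=\sum_j\sqrt{\rho_j/M}\;e_ju_j,\qquad \sum_j\rho_je_j(x)^2=M|a(x)|^2\le M. \tag{2}$$

Write $\eta(x)=\mathbb E(y\mid x,h)=a(x)\cdot h$. Then $|\eta|\le\frac12$ and

$$\mathbb E_h\,\eta(x)\eta(z)=\sigma^2T(x,z). \tag{3}$$

**Lemma 1.** *(i) The variable $t_v=h_v/\theta$ can be coupled with a standard normal $\tilde t_v$ so that $\mathbb E(t_v-\tilde t_v)^2+\mathbb E(t_v^2-\tilde t_v^2)^2\le C\theta^2$. For vectors $c$ and symmetric matrices $A$,*

$$\mathbb E(c\cdot h)^4\le3\theta^4|c|^4,\qquad \mathrm{Var}(h^\top Ah)\le2\theta^4\|A\|_F^2.$$

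*(ii) Let $s_v=\theta^2(1-16h_v^2)/(1-16\theta^2)$. Then $\mathbb E[h_vF(h)]=\mathbb E[s_v\,\partial_vF(h)]$ for polynomials $F$. Also $0\le s_v\le\frac32\theta^2$, $\mathbb Es_v=\theta^2$, and $\|s_v-\theta^2\|_4\le C\theta^4$.*

*Proof.* We have $16h_v^2\sim\mathrm{Beta}(\frac12,b)$. Let $(2b+1)Y^2$ be an independent chi-square variable with $2b+1$ degrees of freedom, where $Y\ge0$. Then $\tilde t_v=Yt_v$ is standard normal, and

$$\mathbb E(Y-1)^2\le\mathbb E(Y^2-1)^2=32\theta^2.$$

Since $\mathbb EY^{2k}\ge1$, the even moments of $t_v$ are at most those of $\tilde t_v$. The claims in (i) follow by expansion.

For (ii), note that $s_v=(1-16h_v^2)/(32b)$ and integrate by parts. The bounds follow from $16\theta^2\le\frac13$ and $|s_v-\theta^2|\le24\theta^2|h_v^2-\theta^2|$. ∎

**Lemma 2.** *Let $\hat h=\mathbb E(h\mid\text{data})$ and $S=\mathrm{diag}(s_v)$. For $c\in\mathbb R^M$ put*

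$$Z=\sum_{i=1}^n\zeta_i,\qquad \zeta_i=\frac{y_i\,a(x_i)^\top Sc}{1+y_i\eta(x_i)}.$$

*Given $h$, the $\zeta_i$ are i.i.d. and centered, with variance $\int(a^\top Sc)^2(1-\eta^2)^{-1}d\mu$. Moreover $c\cdot\hat h=\mathbb E(Z\mid\text{data})$, and if $|c|=1$,*

$$\mathbb E(c\cdot\hat h)^2\le\frac{\theta^2\,\mathbb EZ^2}{\theta^2+\mathbb EZ^2}.$$

*Proof.* The moments follow from $\mathbb P(y\mid x,h)=(1+y\eta)/2$. The likelihood relative to $P_0$ is $F(h)=\prod_i(1+y_i\,a(x_i)\cdot h)$. Lemma 1(ii) gives $\mathbb E_h[(c\cdot h)F]=\mathbb E_h[ZF]$, which is the stated identity.

Hence $c\cdot\hat h$ is the conditional mean of $p\,(c\cdot h)+(1-p)Z$ for every real $p$. The two terms are uncorrelated, so

$$\mathbb E(c\cdot\hat h)^2\le p^2\theta^2+(1-p)^2\,\mathbb EZ^2.$$

Minimize over $p$. ∎

**Proof of Theorem 1.** *Lower bound.* For any $k\in L^2(\mu\otimes\mu)$, the rule $c\sum_iy_ik(x,x_i)$ has

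$$R^2(h)=2cn\langle\eta,k\eta\rangle-c^2n\|k\|^2-c^2n(n-1)\|k\eta\|^2. \tag{4}$$

For $k=K$ and $c=1/n$, this equals

$$\sum_j\Big(2\omega_j-\frac{n-1}{n}\,\omega_j^2\Big)\frac{\rho_j}{M}(u_j\cdot h)^2-\frac1n\sum_j\omega_j^2.$$

Since $\omega_j^2/n=\sigma^2\rho_j\omega_j(1-\omega_j)$, its mean is at least $\sigma^2\sum_j\rho_j\omega_j=\sigma^2Q$. Because $\rho_j\le1$,

$$\rho_j\omega_j\le\frac{\tau}{1+\tau},\qquad Q\ge\frac{\tau}{1+\tau}\chi^2. \tag{5}$$

By Lemma 1, the variance of $R^2(h)$ is at most $8\sigma^4\sum_j(\rho_j\omega_j)^2\le8\sigma^4Q^2/\chi^2$. Chebyshev's inequality gives the last claim of the theorem.

*Upper bound.* The optimal rule is the posterior mean $a(x)\cdot\hat h$. By (2),

$$\Gamma_n=\sum_j\frac{\rho_j}{M}\,\mathbb E(u_j\cdot\hat h)^2.$$

Apply Lemma 2 with $c=u_j$. For fixed $x$,

$$a^\top Su_j=\theta^2\,a\cdot u_j+\sum_va_vu_{jv}(s_v-\theta^2).$$

The last sum has independent centered terms. So the $L^4$ norm over $h$ of the left side is at most

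$$\theta^2|a\cdot u_j|+C\theta^4\Big(\sum_va_v^2u_{jv}^2\Big)^{1/2}.$$

Also $(1-\eta^2)^{-1}\le1+\frac43\eta^2$ has $L^2$ norm at most $1+3\theta^2$. Use Cauchy–Schwarz and the inequality $(p+q)^2\le(1+\theta^2)(p^2+\theta^{-2}q^2)$, then integrate over $x$. With $\epsilon=C\theta^2$, this gives

$$\mathbb E\zeta_i^2\le\frac{\theta^4}{M}\big(\rho_j+\epsilon(\rho_j+d_j)\big),\qquad d_j=M\sum_vu_{jv}^2G_{vv}=\sum_k\Big(\sum_vu_{jv}^2u_{kv}^2\Big)\rho_k.$$

Put $\omega(t)=\tau t/(1+\tau t)$ and $f(t)=t\,\omega(t)$. Since $\omega(t)/t$ is decreasing, Lemma 2 yields

$$\Gamma_n\le\sigma^2\sum_j\rho_j\,\omega\big(\rho_j+\epsilon(\rho_j+d_j)\big)\le\sigma^2\sum_j\big(\rho_j+\epsilon(\rho_j+d_j)\big)\,\omega(\rho_j).$$

A single $d_j$ may greatly exceed $\rho_j$, so we bound these terms together. The matrix that maps $\rho$ to $d$ is nonnegative and symmetric, with row sums at most one. The function $f$ is nonnegative and convex, with $f(0)=0$. Jensen's inequality therefore gives $\sum_jf(d_j)\le\sum_jf(\rho_j)=Q$.

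Finally, $d_j\,\omega(\rho_j)\le f(d_j)+f(\rho_j)$ because $\omega$ is increasing. Thus $\Gamma_n\le(1+3\epsilon)\sigma^2Q$. ∎

For Theorem 2, we first show that the data carry essentially no more information than the Gaussian experiment. We then show that one statistic reproduces that experiment. Its log likelihood ratio at an observation $X$ is

$$W_G=\frac12\sum_j\omega_j(X_j^2-1)-c_0,\qquad c_0=\frac12\sum_j\big(\log(1+\lambda_j)-\omega_j\big).$$

Subscripts $0$ and $1$ denote the null and the alternative in either experiment. We have

$$\mathbb E_1W_G=\frac12\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac{|\lambda|^2}{4},\qquad \mathrm{Var}_1W_G=\frac{|\lambda|^2}{2}. \tag{6}$$

**Lemma 3.** *If $|\lambda|\le B$, then $\mathrm{KL}(P_1\|P_0)\le\mathbb E_1W_G+C_B\theta^2$.*

*Proof.* Let $p_i$ be the conditional mean of $y_{i+1}$ given $x_{i+1}$ and the first $i$ subjects. A sign with mean $p$ has divergence

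$$\sum_{k\ge1}\frac{p^{2k}}{2k(2k-1)}\le\frac{p^2}{2}+p^4$$

from a fair sign. By the chain rule, $\mathrm{KL}(P_1\|P_0)\le\sum_{i=0}^{n-1}\big(\frac12\Gamma_i+\mathbb Ep_i^4\big)$. Theorem 1 and the monotonicity of $Q$ give

$$\frac12\sum_{i<n}\Gamma_i\le\frac{1+C\theta^2}{2}\int_0^\tau Q(t)\,dt=(1+C\theta^2)\,\mathbb E_1W_G.$$

For the fourth moments, apply Lemma 2 to the first $i$ subjects with $c=a(x_{i+1})$. Jensen's inequality gives $\mathbb Ep_i^4\le\mathbb EZ^4$. Each summand of $Z$ satisfies $|\zeta|\le3\theta^2$ and

$$\mathbb E(\zeta^2\mid h,c)\le\tfrac43\,c^\top SGSc\le3\theta^4\rho_1/M=3\theta^2\lambda_1/n.$$

Therefore

$$\mathbb E(Z^4\mid h,c)\le9\theta^2(\theta^2+\lambda_1)\,n\,\mathbb E(\zeta^2\mid h,c).$$

Averaging over $c$ gives $\mathbb E\zeta^2\le\frac43\,\mathbb E\,\mathrm{tr}(SGSG)\le3\sigma^4\chi^2$. Hence $\sum_{i<n}\mathbb Ep_i^4\le27\theta^2(\theta^2+\lambda_1)|\lambda|^2$. ∎

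**Lemma 4.** *Let $W=n^{-1}\sum_{i<l}y_iy_lK(x_i,x_l)-c_0$. If $|\lambda|\le B$ and $F$ has three bounded derivatives, then under either hypothesis*

$$|\mathbb EF(W)-\mathbb EF(W_G)|\le C_{B,F}\,\theta.$$

*Proof.* Put $\Omega=\mathrm{diag}(\omega_j)$ and $\xi_i=(y_ie_j(x_i))_j$, so that $W+c_0=n^{-1}\sum_{i<l}\langle\xi_i,\Omega\xi_l\rangle$. Given $h$, the $\xi_i$ are i.i.d., with second moment matrix $I$ and mean $m$, where

$$m_j=\sqrt{\lambda_j/n}\;u_j\cdot t,\qquad t=h/\theta.$$

Under the null, take $m=0$; all the bounds below remain valid. We use $\omega_j\le\min(1,\lambda_j)$ and the following consequences of (2):

$$\frac1n\sum_j\lambda_je_j(x)^2\le\theta^2,\qquad \frac1n\sum_j\lambda_j\le\theta^2. \tag{7}$$

*Step 1: moment bounds.* Let $\xi,\xi'$ be conditionally independent copies of $\xi_i$, and let $N$ be an independent standard normal vector. We claim that, for $z=\xi$ and for $z=m+N$,

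$$\mathbb E\langle\Omega z,m\rangle^2+\frac{\mathbb E|\Omega z|^2}{n}\le\frac{CB^2}{n}, \tag{8}$$

$$\mathbb E\langle\Omega z,m\rangle^4+\frac{\mathbb E|\Omega z|^4}{n^2}+\frac{\mathbb E\langle\Omega z,\xi'\rangle^4}{n^3}\le\frac{C\theta^2B^2}{n}. \tag{9}$$

For $z=\xi$, these follow from (7), Lemma 1 and three observations.

- Given $x$, the quantity $\langle\Omega\xi,m\rangle$ is, up to sign, a linear form in $h$. The variance of that form is $n^{-1}\sum_j\omega_j^2\lambda_je_j(x)^2$, which is at most $\theta^2$ and has mean at most $B^2/n$.
- The quantity $|\Omega\xi|^2/n$ is at most $\theta^2$ and has mean at most $B^2/n$.
- The quantity $|\langle\Omega\xi,\xi'\rangle|/n$ is at most $\theta^2$ and has second moment at most $B^2/n^2$.

Jensen's inequality then gives the same bounds for $z=m$.

For $z=N$, the terms of (8) are $\mathbb E|\Omega m|^2$ and $|\omega|^2/n$. Both are at most $\min(\theta^2,B^2/n)$. The terms of (9) are at most $9(\mathbb E|\Omega m|^2)^2$, $3|\omega|^4/n^2$ and $3\,\mathbb E|\Omega\xi'|^4/n^3$. The triangle inequality now proves the claim for $z=m+N$.

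*Step 2: replacing the observations.* Replace the $\xi_i$ one at a time by $\gamma_i=m+N_i$, with independent standard normal $N_i$. At the $i$th replacement, the statistic has the form $W'+\langle z,V\rangle$. Here $z$ is $\xi_i$ or $\gamma_i$, and $V$ is $\Omega/n$ times the sum of the other vectors. Given $h$, the pair $(W',V)$ is independent of $z$.

Given $h$ and $z$, the variable $\langle z,V\rangle$ is a sum of $n-1$ independent terms. Each has mean $\langle\Omega z,m\rangle/n$ and variance at most $|\Omega z|^2/n^2$. Its second and fourth moments are therefore bounded by constant multiples of (8) and (9). By Cauchy–Schwarz,

$$\mathbb E|\langle z,V\rangle|^3\le C\theta B^2/n.$$

Expand $F$ about $W'$. The first-order terms agree in expectation. The second moment matrices of $\xi_i$ and $\gamma_i$ differ by $mm^\top$, and

$$\mathbb E\langle m,V\rangle^2\le\mathbb E\langle\Omega m,m\rangle^2+\frac{\mathbb E|\Omega m|^2}{n}\le3\Big(\frac1n\sum_j\omega_j\lambda_j\Big)^2+\frac{\theta^2}{n}\le\frac{C_B\theta^2}{n}.$$

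So the $n$ replacements change $\mathbb EF$ by at most $C_{B,F}\,\theta$ in total.

*Step 3: restoring the diagonal.* Put $X=n^{-1/2}\sum_i\gamma_i=\sqrt n\,m+N$. Then

$$\frac1n\sum_{i<l}\langle\gamma_i,\Omega\gamma_l\rangle=\frac12\big(\langle X,\Omega X\rangle-\mathrm{tr}\,\Omega\big)-\frac1{2n}\sum_i\big(\langle\gamma_i,\Omega\gamma_i\rangle-\mathrm{tr}\,\Omega\big).$$

Given $h$, the subtracted term has mean $\frac12\langle m,\Omega m\rangle$ and variance $(|\omega|^2+2|\Omega m|^2)/(2n)$. By (7), its $L^1$ norm is at most $C\theta$. This completes the null case.

*Step 4: replacing the phenotype.* Under the alternative, $X_j=\sqrt{\lambda_j}\,u_j\cdot t+N_j$. Replace $t$ by the normal vector $\tilde t$ of Lemma 1, coupled independently across coordinates. Then $X$ has law $N(0,I+\mathrm{diag}(\lambda))$. The change in $\langle X,\Omega X\rangle$ is, up to sign,

$$t^\top At-\tilde t^\top A\tilde t+2\sum_j\omega_j\sqrt{\lambda_j}\,N_j\,u_j\cdot(t-\tilde t),\qquad A=\sum_j\omega_j\lambda_ju_ju_j^\top.$$

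The variables $t_vt_{v'}-\tilde t_v\tilde t_{v'}$, for $v\le v'$, are centered and uncorrelated, with second moments at most $C\theta^2$. Also $\|A\|_F\le B$ and $\sum_j\omega_j^2\lambda_j\le B^2$. So the change has $L^2$ norm at most $CB\theta$. ∎

**Proof of Theorem 2.** By the Neyman–Pearson lemma, the optimal power for a likelihood ratio $\Lambda$ is

$$\min_{0\le t\le1/\alpha}\big\{t\alpha+\mathbb E_0(\Lambda-t)_+\big\}. \tag{10}$$

First suppose $|\lambda|\le B$. For $\kappa\ge1$, choose a smooth nondecreasing $F$ that equals the identity on $[-\kappa,\kappa]$, satisfies $|F(z)|\le|z|$, and is constant on each side outside a compact interval. By (6),

$$\mathbb E_1|W_G-F(W_G)|\le\frac{C_B}{\kappa},\qquad \mathbb E_0\big|e^{F(W_G)}-e^{W_G}\big|\le e^{-\kappa}+\mathbb P_1(W_G>\kappa)\le\frac{C_B}{\kappa}. \tag{11}$$

Let $\nu=\mathbb E_0e^{F(W)}$ and $dP'=\nu^{-1}e^{F(W)}dP_0$. Lemma 4, applied to $e^F$, and (11) give $|\nu-1|\le C_B/\kappa+C_{B,\kappa}\theta$. Lemmas 3 and 4 then give

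$$\mathrm{KL}(P_1\|P')=\mathrm{KL}(P_1\|P_0)-\mathbb E_1F(W)+\log\nu\le\frac{C_B}{\kappa}+C_{B,\kappa}\,\theta.$$

Let $\theta\to0$ and then $\kappa\to\infty$. By Pinsker's inequality, $\mathbb E_0|dP_1/dP_0-e^{F(W)}|\to0$ uniformly.

For fixed $\kappa$, the functions $z\mapsto(e^{F(z)}-t)_+$ are bounded and Lipschitz, uniformly in $t\ge0$. After smoothing them, Lemma 4 lets us replace $W$ by $W_G$ in their expectations. Together with (10) and (11), this proves $\Pi_n-\Pi^G(\lambda)\to0$, uniformly over $|\lambda|\le B$.

The test that rejects for large $W$, randomized at the threshold, is most powerful against $P'$. Its power against $P_1$ is therefore within $2\,\mathrm{TV}(P_1,P')$ of $\Pi_n$. This proves the second claim.

It remains to treat large $|\lambda|$. Use $\min(\Lambda,t)\le\sqrt{\Lambda t}$ in (10) to obtain

$$1-\Pi^G(\lambda)\le\frac{(\mathbb E_0e^{W_G/2})^2}{4\alpha}=\frac1{4\alpha}\prod_j\Big(1+\frac{\lambda_j^2}{4+4\lambda_j}\Big)^{-1/2}\le\frac1{4\alpha}\Big(1+\frac{|\lambda|^2}{4+4|\lambda|}\Big)^{-1/2}. \tag{12}$$

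Each subject adds $\sigma^2\chi\le\theta^2<1$ to $|\lambda|$. So if $|\lambda|>B$, a subsample has $B-1<|\lambda|\le B$. Discarding subjects cannot increase the optimal power. By the bounded case and (12), both $\Pi_n$ and $\Pi^G(\lambda)$ are uniformly close to one when $B$ is large and $\theta$ is small. ∎

**Proof of Corollary 3.** We have $|\lambda|=n\sigma^2\chi$. By (6) and Pinsker's inequality, $\Pi^G(\lambda)\le\alpha+|\lambda|/\sqrt8$. This bound, (12) and Theorem 2 give the first claim.

Now suppose $|\lambda|\to s>0$ and $\lambda_1\to0$. By Lyapunov's theorem, $W_G$ converges in law to $N(-s^2/4,s^2/2)$ under the null and to $N(s^2/4,s^2/2)$ under the alternative. The power therefore tends to $\Phi(s/\sqrt2-z_{1-\alpha})$. Set this equal to $\beta$ and use the monotonicity of $\Pi_n$ in $n$. ∎

**Proof of Theorem 4.** Fix $x$, write $r=r(x,\cdot)$ and $L=L(x,\cdot)$, and put

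$$D_x=1-\int rL\,d\mu,\qquad \chi_x^2=\int(L-1)^2d\mu=\sum_j\rho_j^2e_j(x)^2.$$

Since $r$ is uniform,

$$D_x-\tfrac12=\int(\tfrac12-r)(L-1)\,d\mu\le\chi_x/\sqrt{12}.$$

If $D_x\ge\frac23$, put $c=3(1-D_x)\in(0,1]$. Then

$$\frac{2c}{3}=\int(c-r)L\,d\mu\le\int(c-r)_+L\,d\mu\le\sqrt{\frac{c^3}{3}\,(1+\chi_x^2)}.$$

Together these show that $\chi_x^2\ge H(D_x)$.

The function $\sqrt H$ is convex. It is first zero and then linear with slope $\sqrt{12}$. On $[\frac23,1)$ it starts with that same slope and has nonnegative second derivative. Hence

$$\chi\ge\mathbb E\chi_x\ge\sqrt{H(D)}.$$

The bounds on $\Gamma_n$ and $n^*$ now follow from Theorem 1, (5) and Corollary 3.

For the Bayes error, $\ell(h)=\frac12-\frac12\int|a\cdot h|\,d\mu$. Hölder's inequality, Lemma 1 and (2) give

$$\mathbb E_h|a\cdot h|\ge\frac{(\mathbb E_h(a\cdot h)^2)^{3/2}}{(\mathbb E_h(a\cdot h)^4)^{1/2}}\ge\frac{\theta|a(x)|}{\sqrt3}\ge\frac{\sigma\chi_x}{\sqrt3}.$$

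Integrating over $x$ gives the stated bound.

For sharpness, work on the circle $\mathbb R/\mathbb Z$ with arc distance. Let $x$ be $v/M$ plus uniform noise on $[0,c/2]$, where $c\in(0,1]$ is rational and $Mc/2$ is an integer. Then $\mu$ is uniform, and $r$ is twice the distance. As $M\to\infty$, the density $L$ converges boundedly to $\frac2c(1-r/c)_+$. Thus $D\to1-c/3$ and $\chi^2\to4/(3c)-1$, which covers $D\ge\frac23$.

For $D\le\frac23$, take $c=1$ and replace each scan by a uniform point with probability $1-p$. This multiplies $L-1$ by $p^2$. So $D\to\frac12+p^2/6$ and $\chi^2\to p^4/3$, which again lies on the graph of $H$. ∎

**Proof of Theorem 5.** Average (4) using (3), and optimize over $c$. The result is

$$\frac{\sigma^2\tau\,\langle k,T\rangle^2}{\|k\|^2+(n-1)\sigma^2\,\mathrm{tr}(kTk^*)},\qquad\text{where}\quad0\le\mathrm{tr}(kTk^*)\le\rho_1\|k\|^2. \tag{13}$$

(a) For $k=\frac12-r$ we have $\|k\|^2=\frac1{12}$ and $\langle k,T\rangle=D-\frac12$. This gives the first formula. Under $P_0$, the $\binom n2$ terms of $U$ are centered and uncorrelated, each with variance $\frac1{12}$. Under $P_1$, each has mean $\sigma^2(D-\frac12)$ by (3). This gives the second.

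(b) Include any random seed in $w$, and let $L$ and $a$ refer to the raw data. Put $p_w(t)=\mathbb P\{L(w,\tilde w)>t\}$, where $\tilde w$ is an independent raw scan. For any $g$ and $\delta$,

$$1-D=\mathbb E_w\int_0^\infty\mathbb E_{\tilde w}\big[r(g(w),g(\tilde w));\ L(w,\tilde w)>t\big]\,dt\ \ge\ \mathbb E_w\int_0^\infty\frac{p_w(t)^2}{2}\,dt.$$

Indeed, the integral of a uniform variable $r$ over an event of probability $p$ is at least $p^2/2$. Equality holds exactly when the event is $\{r<p\}$ up to a null set. The identity map with $\delta=-L$ attains equality, so the maximum exists.

Every maximizer must attain equality for almost every $(w,t)$. Therefore

$$L(w,\tilde w)=q_w\big(r(g(w),g(\tilde w))\big)\quad\text{a.s.},\qquad q_w(u)=\int_0^\infty\mathbb I\{u<p_w(t)\}\,dt.$$

So for almost every $w$, the product $a(w)\cdot a(\tilde w)$ is almost surely a function of $g(\tilde w)$. Choose finitely many such $w$ for which the vectors $a(w)$ span the range of $G$. Since $a(\tilde w)$ lies in that range, it is itself almost surely a function of $g(\tilde w)$.

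The posterior of $v$ is thus the same given $x$ as given $w$, which is sufficiency. It follows that the processed data have the same $L$ and the same spectrum, and that $q_w$ depends only on $x=g(w)$.

Hence $T(x,z)=q_x(r(x,z))-1$ is a nonincreasing function of the rank. By (13) with $k=T$, the corresponding neighbor rule has average $R^2$ at least $\sigma^2\tau\chi^2/(1+\tau\rho_1)$. Theorem 1 and the inequality $Q(\tau)\le\tau\chi^2$ give $\Gamma_n^{\rm raw}\le(1+C\theta^2)\sigma^2\tau\chi^2$, which completes the proof. ∎

## A Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock *et al.*, "Optimal decisions for discovery science via maximizing discriminability: applications in neuroimaging," manuscript, 2016.

[2] E. W. Bridgeford *et al.*, "Eliminating accidental deviations to minimize generalization error and maximize replicability: applications in connectomics and genomics," *PLoS Computational Biology*, 2021.

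[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo, "Statistical analysis of data repeatability measures," arXiv:2005.11911.

[4] M. Gell *et al.*, "How measurement noise limits the accuracy of brain-behaviour predictions," *Nature Communications*, 2024.

[5] L. Q. R. Ooi *et al.*, "Longer scans boost prediction and cut costs in brain-wide association studies," *Nature*, vol. 644, 2025.

[6] M. Mantwill, M. Gell, S. Krohn, and C. Finke, "Fingerprinting and behavioural prediction rest on distinct functional systems of the human connectome," bioRxiv, 2021.

[7] B. van Rooyen and R. C. Williamson, "Le Cam meets LeCun: deficiency and generic feature learning," arXiv:1402.4884.

[8] M. Darrin, P. Formont, I. Ben Ayed, J. C. K. Cheung, and P. Piantanida, "When is an embedding model more promising than another?" arXiv:2406.07640.

[9] J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma, "Provable guarantees for self-supervised deep learning with spectral contrastive loss," *NeurIPS*, 2021.

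[10] D. D. Johnson, A. El Hanchi, and C. J. Maddison, "Contrastive learning can find an optimal basis for approximately view-invariant functions," *ICLR*, 2023.

[11] A. Luthra, L. Bryant, T. Zhu, and T. Galanti, "Which tasks survive self-supervised learning?" arXiv:2609.38393.

[12] L. Lin and S. Mei, "A statistical theory of contrastive learning via approximate sufficient statistics," arXiv:2503.17538.

[13] Y. Li, X. Wei, T. Yang, and Y. Ying, "Statistical consistency and generalization of contrastive representation learning," arXiv:2605.02116.

[14] J. Acharya, C. L. Canonne, and H. Tyagi, "Inference under information constraints I: lower bounds from chi-square contraction," *IEEE Transactions on Information Theory*, 2020.

[15] F. Hu *et al.*, "Tackling sampling noise in physical systems for machine learning applications: fundamental limits and eigentasks," arXiv:2307.16083.

[16] M. Opper and F. Vivarelli, "General bounds on Bayes errors for regression with Gaussian processes," *Advances in Neural Information Processing Systems 11*, 1999.

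[17] Y. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] H. Bühlmann, "Experience rating and credibility," *ASTIN Bulletin*, 1967.

[19] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," *Annals of Statistics*, 1987.

[20] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Transactions on Information Theory*, 2005.

[21] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Annals of Mathematics*, 2010.
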